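# Exact Detection Limits of High-dimensional Homogeneity Tests for Unlinked Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-sample tests for mean vectors and covariance matrices are often applied to repeated measurements without using the identity of the subjects. We determine how far such tests can be improved. The same subjects are observed at a fixed number $R$ of stages, giving $n$ observations of dimension $p$, with $n,p\to\infty$. Each stage is normal with eigenvalues bounded above and below, and the dependence within a subject is unspecified. For the mean problem, the stages share a covariance matrix. We show that no valid test has asymptotic worst-case power above its level when the mean index of Guo, Song and Cui is at most $\sqrt{2\pi}(R-1)\{\mathrm{tr}(\Sigma^2)\}^{1/2}/n$, or when their covariance index is at most $\sqrt{2\pi e}(R-1)\mathrm{tr}(\Sigma^2)/n$. These constants are sharp if $\log^4n=o(p)$ and $n=o(p^2)$, respectively. If, in addition, the permitted maximal correlation between stages vanishes more slowly than $p^{-1/2}$ for means, or $p^{-1}$ for covariances, we obtain the entire maximin power curve. It is approached by tests that clip inner products between stages.

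*Key words and phrases:* Broken sample, high dimension, homogeneity, maximin power, repeated measurements, robust testing.

## 1. Introduction

Gene expression studies often profile the same subjects at several stages and ask whether the mean vector or covariance matrix of a gene set changes. The data are then frequently passed to a multi-sample test, which sees the stage of each observation but not its subject. We call such data *unlinked*.

For two independent samples, Chen and Qin (2010) and Li and Chen (2012) test high-dimensional means and covariances, and Cai and Ma (2013) give the minimax rate for the one-sample covariance problem. For $R$ groups with probabilities $p_r$, Guo, Song and Cui (2022) base their statistics $M_{n,p}$ and $T_{n,p}$ on the indices
$$
\mathcal U=\sum_{r<s}p_rp_s\|\mu_r-\mu_s\|^2,\qquad \mathcal V=\sum_{r<s}p_rp_s\,\mathrm{tr}\{(\Sigma_r-\Sigma_s)^2\}.
$$
Their theory assumes independent observations. Both of their applications, however, are repeated measurements: 11 women at four stages, and 58 patients at six. Tests that use subject identities exist; see Zhong et al. (2019). We ask what can be achieved in these designs by any test that has the same input as $M_{n,p}$ and $T_{n,p}$.

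Several studies consider lost pairings. Pomponio et al. (2023) compare means in partially matched samples. The closest work is Hang et al. (2026). For two unordered lists and bounded kernel features, they show that validity under every coupling permits detection at the root-$n$ rate in kernel mean distance. On finite alphabets and in smooth submodels, they also show that asymptotically exact calibration forces trivial average local power. Our lower bounds concern a diverging dimension and apply to conservative tests as well. In the broken sample problem (Bai and Hsing (2005); Jiao et al. (2025)), the dependence between two shuffled lists is the signal, whereas here it is a nuisance. To our knowledge, neither the thresholds nor the power curves below have appeared before.

Under the conditions stated in Sections 2 and 3, we obtain three results. (1) There is an explicit range of signals in which no valid test has worst-case power above its level. (2) Nontrivial power is possible immediately beyond this range, even under arbitrary dependence within subjects. (3) Under weak dependence, the maximin power has an exact formula. The loss is substantial. With six stages and weak dependence, a mean difference that is detected with power $0.99$ from linked data cannot be guaranteed power above the level $0.05$ from unlinked data.

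The mechanism is as follows. With $m$ subjects, two stages give $m^2$ inner products, of which $m$ come from a single subject and have an uncontrolled law. The contaminated fraction is therefore the inverse square root of the number of products. This is the critical scale in robust testing, and our least favorable distributions follow the pattern of Huber (1965) and Rieder (1978). The inner products are dependent, however, and the contamination must be produced by a joint law with exactly normal margins. Most of the proof deals with these two points.

Sections 2 and 3 state the results for means and covariances. Section 4 constructs the tests, and Section 5 concludes. Complete proofs follow in the Supplementary Material.

## 2. Unlinked Homogeneity Test for Mean Vectors

Let $X_{ri}\in\mathbb R^p$ be the observation on subject $i\le m$ at stage $r\le R$. Thus $n=Rm$ and $p_r=1/R$. The $R$ samples are observed after independent uniform random permutations. Throughout, $R\ge2$ and $\alpha\in(0,1/2)$ are fixed, and $m,p\to\infty$. We write $\xi$ for a standard normal variable, $\Phi$ for its distribution function, and $z_\alpha$ for its upper $\alpha$ quantile.

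We first test $H_{10}:\mu_1=\cdots=\mu_R$ when all stages have the same unknown covariance matrix $\Sigma$.

### 2.1 Measuring the detectable difference between mean vectors

Define
$$
\lambda_1=\frac{n\,\mathcal U}{(R-1)\{\mathrm{tr}(\Sigma^2)\}^{1/2}}.
$$
For independent groups and $\lambda_1=b$, the local power found by Guo et al. (2022) is
$$
\Phi\big(b\sqrt{(R-1)/2}-z_\alpha\big). \tag{2.1}
$$
The next definition gives the quantity that replaces $b\sqrt{(R-1)/2}$. The index $k=1$ refers to means and $k=2$ to covariances. Put
$$
h_1(x)=x,\qquad h_2(x)=\frac{x^2-1}{\sqrt2},\qquad b_1=\sqrt{2\pi},\qquad b_2=\sqrt{\pi e}.
$$
Both the positive and the negative part of $h_k(\xi)$ have expectation $1/b_k$.

**Definition 1.** For $0<b\le b_k$, set $D_k(b)=0$. For $\gamma>b_k$, let $c_-<0<c_+$ solve
$$
E\{h_k(\xi)-c_+\}_+=E\{c_--h_k(\xi)\}_+=1/\gamma .
$$
Let $\psi$ be $h_k$ clipped to $[c_-,c_+]$, and let $\kappa=E\psi(\xi)h_k(\xi)$. For $b>b_k$, choose $\gamma$ so that $\gamma\{1+(R-1)\kappa\}=b$, and set
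$$
D_k(b)=\gamma\left[\frac{R(R-1)}2\left\{(R-1)\kappa^2+E\psi^2(\xi)\right\}\right]^{1/2}.
$$

As $\gamma$ increases from $b_k$ to infinity, $\kappa$ increases continuously from zero to one. Hence $\gamma$ is uniquely determined, $D_k(b)>0$ for $b>b_k$, and $D_k(b)/b\to\sqrt{(R-1)/2}$ as $b\to\infty$.

### 2.2 Main results for means

**Condition 1.** The tuples $(X_{1i},\ldots,X_{Ri})$ are independent and identically distributed over $i$. Their margins are $N(\mu_r,\Sigma_r)$, and the eigenvalues of every $\Sigma_r$ lie in $[1/K,K]$ for a fixed $K>1$.

**Condition 2.** For $r\ne s$, any two square-integrable functions of $X_{r1}$ and of $X_{s1}$ have correlation at most $\rho_n$ in absolute value.

Condition 1 does not require joint normality. When $\rho_n=1$, Condition 2 imposes no restriction. Within the model given by these conditions, define the maximin power
$$
\Psi_{1,n}(b)=\sup_{\phi}\ \inf_{P:\,\lambda_1\ge b}E_P\phi .
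$$
The supremum is over all possibly randomized tests of the unlinked data with $E_P\phi\le\alpha$ throughout $H_{10}$.

**Theorem 2.1.** *Assume Conditions 1 and 2 with a common covariance matrix, and fix $b>0$.*

*(i) If $\rho_n\sqrt p\to\infty$, then $\limsup\Psi_{1,n}(b)\le\Phi\{D_1(b)-z_\alpha\}$. In particular, $\Psi_{1,n}(b)\to\alpha$ for $b\le\sqrt{2\pi}$.*

*(ii) If $\rho_n\sqrt p\to\infty$, $\rho_n\to0$ and $\log^4n=o(p)$, then $\Psi_{1,n}(b)\to\Phi\{D_1(b)-z_\alpha\}$.*

*(iii) If $\log^4n=o(p)$ and $b>\sqrt{2\pi}$, then, for any $\rho_n\le1$,*
$$
\liminf\Psi_{1,n}(b)\ge(1-\eta)\min(1,\alpha/\eta)>\alpha,\qquad \eta=\Phi\{-D_1(b)/(2R)\}.
$$

Part (i) needs no relation between $n$ and $p$. The bound in (iii) tends to one as $b\to\infty$. Thus the separation rate of the independent case survives arbitrary dependence.

**Remark 1.** The statistic $M_{n,p}$ needs correction to achieve this rate. Suppose all cross-covariance matrices equal $\varrho\Sigma$, with $\varrho\in(0,1)$ fixed. On the scale of $\lambda_1$, its bias is $-\varrho\,\mathrm{tr}(\Sigma)/\{\mathrm{tr}(\Sigma^2)\}^{1/2}$, which has order $\sqrt p$.

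## 3. Unlinked Homogeneity Test for Covariance Matrices

We next test $H_{20}:\Sigma_1=\cdots=\Sigma_R$, with arbitrary unknown means.

### 3.1 Measuring the detectable difference between covariance matrices

Let $\Sigma=R^{-1}\sum_r\Sigma_r$ and
$$
\lambda_2=\frac{n\,\mathcal V}{\sqrt2(R-1)\,\mathrm{tr}(\Sigma^2)} .
$$
For independent groups and $\lambda_2=b$, the local power of $T_{n,p}$ is again (2.1). Define $\Psi_{2,n}(b)$ as before, using $\lambda_2$ and $H_{20}$.

### 3.2 Main results for covariance matrices

**Theorem 3.1.** *Assume Conditions 1 and 2, and fix $b>0$.*

*(i) If $\rho_np\to\infty$, then $\limsup\Psi_{2,n}(b)\le\Phi\{D_2(b)-z_\alpha\}$. In particular, $\Psi_{2,n}(b)\to\alpha$ for $b\le\sqrt{\pi e}$.*

*(ii) If $\rho_np\to\infty$, $\rho_n\to0$ and $n=o(p^2)$, then $\Psi_{2,n}(b)\to\Phi\{D_2(b)-z_\alpha\}$.*

*(iii) If $n=o(p^2)$ and $b>\sqrt{\pi e}$, then, for any $\rho_n\le1$,*
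$$
\liminf\Psi_{2,n}(b)\ge(1-\eta)\min(1,\alpha/\eta)>\alpha,\qquad \eta=\Phi\{-D_2(b)/(2R)\}.
$$

**Remark 2.** In part (ii) of both theorems, the loss is caused by discarding the identities. If they are available, restricting every term of $M_{n,p}$ or $T_{n,p}$ to distinct subjects restores the power (2.1); see the end of Section S5. For $\alpha=0.05$ and the two values of $R$ in the applications of Guo et al. (2022), the limiting powers at the thresholds are as follows.

| | Linked, $R=4$ | Linked, $R=6$ | Unlinked, maximin |
|---|---|---|---|
| Means, $b=\sqrt{2\pi}$ | 0.92 | 0.99 | 0.05 |
| Covariances, $b=\sqrt{\pi e}$ | 0.97 | above 0.99 | 0.05 |

## 4. Implementation

Fix $k$ and write $h=h_k$. Call a smooth function $g$ *admissible* if it has the parity of $h$, it and each of its derivatives are bounded, $Eg(\xi)=0$, and $Eg(\xi)h(\xi)=1$. Put
$$
w=g-h,\qquad \nu^2(g)=\frac{2\{R-1+Eg^2(\xi)\}}{R(R-1)}.
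$$
The best choices are smoothed versions of $\psi/\kappa$ from Definition 1.

### 4.1 Repairing the inner products

A very large product from a single subject can distort every centered product, so we first remove such values. For $r<s$, let $G_{ij}=X_{ri}^TX_{sj}$ and
$$
q_{ij}=\operatorname*{median}_{1\le i',j'\le m}\,(G_{ij}-G_{ij'}-G_{i'j}+G_{i'j'}).
$$
Simultaneously replace $G_{ij}$ by $G_{ij}-q_{ij}$ wherever $|q_{ij}|>\sqrt p\log^2m$.

Let $\bar G^{rs}$ be the average entry of the repaired matrix, and let $\tilde G^{rs}$ be that matrix after centering its rows and columns. Set
$$
\hat\sigma_{rs}^2=(m-1)^{-2}\sum_{i,j}(\tilde G^{rs}_{ij})^2,\qquad \hat y^{rs}_{ij}=\tilde G^{rs}_{ij}/\hat\sigma_{rs}.
$$
Let $\hat\sigma^2_{rr}$ be the average of $\{(X_{ri}-X_{rj})^T(X_{ri'}-X_{rj'})\}^2/4$ over distinct indices. This is the estimator of $\mathrm{tr}(\Sigma_r^2)$ of Li and Chen (2012).

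### 4.2 The clipped statistics

For means, let $\hat\beta_{rr}$ be the average of $X_{ri}^TX_{rj}$ over $i\ne j$, and set $\hat\beta_{rs}=\bar G^{rs}$ and $\hat d=\hat\sigma_{11}$. For covariances, set $\hat\beta_{rs}=\hat\sigma^2_{rs}$ for $r\le s$, and $\hat d=\sqrt2\hat\sigma_{11}^2$.

Let $V_l=(X_{1,2l-1}-X_{1,2l})/\sqrt2$ for $l\le m/2$. Let $\hat\theta$ be the average over distinct indices of
$$
(V_i^TV_j)(V_j^TV_{i'})(V_{i'}^TV_{j'})(V_{j'}^TV_i)/\hat\sigma_{11}^4 .
$$
We reject for large values of
$$
S_k(g)=\frac1{R(R-1)}\sum_{r<s}\left\{\frac m{\hat d}(\hat\beta_{rr}+\hat\beta_{ss}-2\hat\beta_{rs})-\frac2m\sum_{i,j}w(\hat y^{rs}_{ij})\right\}+\frac m4\hat\theta\,Eg^{(4)}(\xi),
$$
with $S_k(g)=0$ if a denominator vanishes. Without the repair, the first part is $M_{n,p}$ or $T_{n,p}$ up to normalization. The terms in $w$ replace $h$ by $g$ between stages. The last term corrects a bias and is zero for $k=1$.

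**Proposition 4.1.** *Assume Conditions 1 and 2, and let $g$ be admissible. For $k=1$, assume a common covariance matrix and $\log^4n=o(p)$. For $k=2$, assume $n=o(p^2)$. Along any sequence of distributions,*
$$
S_k(g)=\varpi_n\lambda_k+U_n-\Delta_n+o_P(1+\sqrt{\lambda_k}),\qquad \inf g\le\Delta_n\le\sup g .
$$
*The factor $\varpi_n$ is bounded away from zero in probability, and tends to one in probability if $\lambda_k$ is bounded. The variable $U_n$ is centered, and is asymptotically normal along every subsequence on which its variance converges. Moreover, $\limsup\mathrm{var}(U_n)\le R^2\nu^2(g)$, and $\mathrm{var}(U_n)\to\nu^2(g)$ if $\rho_n\to0$.*

## 5. Conclusion

For normal stages, clipping allows the categorically weighted tests to retain their separation rates on unlinked repeated measurements, under the stated growth conditions. No modification can give nontrivial worst-case power at or below the constants $\sqrt{2\pi}$ and $\sqrt{\pi e}$.

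The results have limitations. The tests rely on normal margins, and we have not studied their finite-sample behavior. The least favorable laws are not jointly normal, so the lower bounds do not apply if joint normality is assumed. For $\rho_n=1$, we determine the threshold but not the exact power above it.

## 6. Supplementary Material

Constants $C$ do not depend on $m$ or $p$, and $\|\cdot\|_q$ is the $L^q$ norm. Statistics that are symmetric within stages are analyzed using the true subject indices. Write
$$
Z_{ri}=X_{ri}-\mu_r,\qquad \sigma_{rs}^2=\mathrm{tr}(\Sigma_r\Sigma_s)\asymp p,\qquad y_{ij}^{rs}=Z_{ri}^TZ_{sj}/\sigma_{rs}.
$$
Also write $t(x,x')=\sqrt p\,x^Tx'/(\|x\|\|x'\|)$ and $t^{rs}_{ij}=t(X_{ri},X_{sj})$.

An *array* $\mathbf a=(a_{rs})$ is a symmetric $R\times R$ family of continuous functions of polynomial growth. Put
$$
\langle\mathbf a,\mathbf a'\rangle=\frac12\sum_{r,s}\mathrm{cov}\{a_{rs}(\xi),a'_{rs}(\xi)\},\qquad\|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle .
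$$

### S1. A central limit theorem

For a function of two independent variables, a superscript $\circ$ denotes its degenerate Hoeffding component.

**Lemma S1.** *Under Conditions 1 and 2, let*
$$
U(\mathbf a)=\frac1{2m}\sum_{r,s}\sum_{i\ne j}a_{rs}(y_{ij}^{rs})^\circ .
$$
*Then $\limsup\mathrm{var}\,U(\mathbf a)\le R^2\|\mathbf a\|^2$, and the variance tends to $\|\mathbf a\|^2$ if $\rho_n\to0$. Whenever the variance converges, $U(\mathbf a)$ has the corresponding centered normal limit. If all margins are $N(0,I_p)$, the same holds with $t$ in place of $y$.*

*Proof.* Given $Z_{r1}$ and $Z_{r3}$, the pairs $(y^{rs}_{12},y^{rs}_{32})$ and $(y^{rs}_{14},y^{rs}_{34})$ are independent and normal, with covariance tending to $I_2$ in probability. Hence
$$
(y^{rs}_{12},y^{rs}_{32},y^{rs}_{34},y^{rs}_{14})\xrightarrow{d}N(0,I_4), \tag{S.1}
$$
with bounded moments of every order. The same holds for $t$ under standard normal margins.

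Write $U(\mathbf a)=m^{-1}\sum_{i<j}H(i,j)$, where $H=\sum_{r,s}H_{rs}$ and $H_{rs}(i,j)=a_{rs}(y^{rs}_{ij})^\circ$. By (S.1), the first-order projections of $a_{rs}(y^{rs}_{12})$ vanish in $L^2$. Thus $EH_{rs}^2\to\mathrm{var}\,a_{rs}(\xi)$, and the Cauchy–Schwarz inequality gives the variance bound.

If $r\ne r'$, condition on subject $j$ and apply Condition 2 to subject $i$. This gives $|EH_{rs}H_{r's'}|\le\rho_n\|H_{rs}\|_2\|H_{r's'}\|_2$. The case $s\neq s'$ is symmetric, and the variance limit follows.

Viewing the kernels as operators, (S.1) also gives
$$
\|H_{rs}\|_{\rm op}^4\le E\,H_{rs}(1,2)H_{rs}(3,2)H_{rs}(3,4)H_{rs}(1,4)\to0 .
$$
Hence the trace of the fourth operator power of $H$, which is at most $\|H\|_{\rm op}^2EH^2$, tends to zero. Also, $EH^4=O(1)$. Theorem 1 of Hall (1984) gives asymptotic normality of a degenerate U-statistic when this trace plus $m^{-1}EH^4$ is $o\{(EH^2)^2\}$. It applies unless the variance tends to zero, in which case the claim is immediate. ∎

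### S2. The likelihood ratio of a hidden coupling

Let $Q$ be the law of $n$ independent $N(0,I_p)$ observations, and define
$$
W(\mathbf a)=\frac1{2m}\sum_{(r,i)\ne(s,j)}\{a_{rs}(t^{rs}_{ij})-E_Qa_{rs}(t^{rs}_{ij})\}.
$$
Under standard normal margins, rotation invariance shows that the terms with $i\ne j$ are degenerate. Under $Q$, the terms with $i=j$ contribute $o_P(1)$. Lemma S1 and linearity then show that the variables $W(\mathbf a)$ are jointly asymptotically normal under $Q$, with mean zero and covariance $\langle\cdot,\cdot\rangle$.

Say that a sequence $P_n\ll Q$ has *drift* $\mathbf a$ if
$$
dP_n/dQ=\exp\{W(\mathbf a)-\|\mathbf a\|^2/2\}+o_Q(1).
$$
Such a sequence and $Q$ are mutually contiguous. The next lemma uses the second-moment matching idea of Janson (1995).

**Lemma S2.** *Let $L=dP_n/dQ$. Suppose that $\limsup E_QL^2\le e^{\|\mathbf a\|^2}$, and that $W(\mathbf a)\xrightarrow{d}N(\|\mathbf a\|^2,\|\mathbf a\|^2)$ under $P_n$. Then $P_n$ has drift $\mathbf a$.*

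*Proof.* Let $\Lambda_n=\exp\{W(\mathbf a)-\|\mathbf a\|^2/2\}$, and let $\Lambda$ be its weak limit under $Q$. For fixed $M$, the assumption under $P_n$ gives $E_QL(\Lambda_n\wedge M)\to E\Lambda(\Lambda\wedge M)$. Since $E\Lambda^2=e^{\|\mathbf a\|^2}$,
$$
\limsup E_Q(L-\Lambda_n\wedge M)^2\le E(\Lambda-\Lambda\wedge M)^2 .
$$
Let $M\to\infty$ and use the tightness of $\Lambda_n$. ∎

Let $f\ge0$ be bounded and continuous, with $Ef(\xi)=1$. Give the directions $u_1,\ldots,u_R$ of one subject the density
$$
F(u_1,\ldots,u_R)=c_p\prod_{r<s}f(\sqrt p\,u_r^Tu_s)
$$
with respect to independent uniform directions. Give the vectors independent $\chi_p$ lengths, independent of the directions. Denote the law of the resulting unlinked sample by $P_f$.

**Lemma S3.** *Each stage is $N(0,I_p)$. The maximal correlation between stages is $O(p^{-1/2})$, and is $O(p^{-1})$ if $f$ is even. The sequence $P_f$ has the drift given by $a_{rr}=0$ and $a_{rs}=f$ for $r\ne s$.*

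*Proof. Step 1: structure of $F$.* The density is invariant under simultaneous orthogonal transformations, so each direction is uniform. Its Hoeffding decomposition is therefore $F=1+\sum_{|A|\ge2}F_A$.

The scaled inner products among a fixed number of independent uniform directions converge to independent standard normals. Thus $c_p\to1$, and the $F_A$ are uniformly bounded. Apply the same fact to $u_r,u_s$ and two independent copies of the other directions. It shows that the product of all factors other than the $(r,s)$ factor has conditional mean, given $u_r,u_s$, tending to one in $L^2$. Hence
$$
\|F_{\{r,s\}}-f(\sqrt p\,u_r^Tu_s)+1\|_2\to0. \tag{S.2}
$$

For $r\in A$, regard $F_A$ as an operator $\mathcal T$ from centered functions of $u_r$ to functions of the other variables. The operator $\mathcal T^*\mathcal T$ has bounded trace and commutes with the orthogonal group. Its eigenspaces for nonzero eigenvalues are sums of spaces of spherical harmonics of positive degree, so they have dimension at least $p$. Therefore
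$$
\|\mathcal T\|_{\rm op}\le Cp^{-1/2}. \tag{S.3}
$$
If $f$ is even, only even degrees occur. The dimension is then at least $(p-1)(p+2)/2$, and the bound improves to $C/p$. For $A=\{r,s\}$, this operator norm is the maximal correlation.

*Step 2: the statistic.* Under $P_f$, the terms of $W(\mathbf a)$ with $i\ne j$ converge to $N(0,\|\mathbf a\|^2)$, by Lemma S1. By (S.2) and the law of large numbers, those with $i=j$ converge to $\binom R2\mathrm{var}f(\xi)=\|\mathbf a\|^2$. It remains to verify the second-moment condition of Lemma S2.

*Step 3: a Gaussian representation.* We use Wick's formula, as Han and Niles-Weed (2024) do for permanents. Expand $F$ in products of a real orthonormal basis whose first element is the constant function. Replace the basis functions of each variable $u_r$ by independent standard complex normal variables $\zeta_r=(z_r,\zeta_{r1},\zeta_{r2},\ldots)$. Call the resulting multilinear form $F(\zeta)$. The series converges in every $L^q$, $q<\infty$.

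The likelihood ratio $L$ is the orthogonal projection of $F^{\otimes m}$ onto the functions that are symmetric within each stage. Wick's formula sums over one permutation for each stage, and gives
$$
E|F(\zeta)|^{2m}=(m!)^R\langle F^{\otimes m},L\rangle_{L^2(Q)}=(m!)^RE_QL^2 .
$$
Factor $\prod_rz_r$ out of $F(\zeta)$, and tilt the law of each $z_r$ by $|z_r|^{2m}/m!$. Then
$$
E_QL^2=E|1+V|^{2m},\qquad V=\sum_{|A|\ge2}\frac{F_A(\zeta)}{\prod_{r\in A}z_r}.
$$
Under the tilted law, the $|z_r|^2$ are independent Gamma$(m+1,1)$ variables, and the $z_r$ are independent of all $F_A(\zeta)$.

*Step 4: uniform integrability.* Condition on $\zeta_r$ for one $r\in A$, and apply Gaussian hypercontractivity to the remaining form of degree $|A|-1$. Its conditional $L^2$ norm is $\|\mathcal T\zeta_r\|$. Gaussian concentration and (S.3) give, for $q\ge2$,
$$
\|F_A(\zeta)\|_q\le Cq^{(|A|-1)/2}(1+\sqrt{q/p}).
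$$
For $1\le j\le m$, we also have $E|z_r|^{-2j}=(m-j)!/m!\le(e/m)^j$. Since $|A|\ge2$, it follows that
$$
\|V\|_{2j}\le C(j^{-1/2}+p^{-1/2})\frac jm,\qquad \Big\|\binom mjV^j\Big\|_2\le\{C(j^{-1/2}+p^{-1/2})\}^j .
$$
For large $p$, the tail of the binomial expansion of $(1+V)^m$ is thus uniformly small in $L^2$. Each fixed term is bounded in $L^4$ for large $m$. Hence $|1+V|^{2m}$ is uniformly integrable.

*Step 5: the limit.* Sets with $|A|\ge3$ contribute $O_P(m^{-1/2})$ to $mV$, and $|m/(z_rz_s)|\to1$ in probability. Given the $z_r$, the real part of the contribution of pairs is a centered Gaussian quadratic form. Its operator norm tends to zero by (S.3), and its variance tends to $\|\mathbf a\|^2/2$ by (S.2). Since $mV=O_P(1)$,
$$
2m\log|1+V|\xrightarrow{d}N(0,2\|\mathbf a\|^2).
$$
Step 4 now gives $E_QL^2\to e^{\|\mathbf a\|^2}$. ∎

### S3. Perturbing the means or covariances

Let $p$ be even, $B\subseteq\{1,\ldots,R\}$ and $\tau>0$. The *$(B,\tau)$ perturbation* draws one random map, independently of the data, and applies it to all observations in the stages of $B$.

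- For $k=1$, it adds a vector $\mu$ that is uniform on the sphere $\|\mu\|^2=\tau\sqrt p/m$.
- For $k=2$, it multiplies by $(I+\epsilon J)^{1/2}$. Here $\epsilon^2=\sqrt2\tau/m$ and $J=O\,\mathrm{diag}(I_{p/2},-I_{p/2})O^T$, with $O$ Haar distributed. Haar measure on $O(p)$ and on $SO(p)$ give the same law for $J$.

Define the array $\mathbf e$ by $e_{rs}=\tau h_k$ for $r,s\in B$, and $e_{rs}=0$ otherwise. Then $\|\mathbf e\|^2=|B|^2\tau^2/2$.

**Lemma S4.** *The $(B,\tau)$ perturbation maps a sequence with drift $\mathbf a$ to one with drift $\mathbf a+\mathbf e$.*

*Proof.* Let $Z\sim Q$, let $X$ be its perturbation, and put $N=|B|m$. A subscript on $W$ indicates the sample used.

*Step 1: stability.* We claim that, for every array $\mathbf a$, there are constants $c_n(\mathbf a)$ such that
$$
W_X(\mathbf a)-W_Z(\mathbf a)=c_n(\mathbf a)+o_P(1). \tag{S.4}
$$
By rotation invariance, we may fix $\mu$ or $J$. Take $c_n(\mathbf a)$ to be the mean of the left side.

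Consider two observations $Z,Z'$, their images $X,X'$, and an entry $a$ of the array. We have $t(X,X')-t(Z,Z')\to0$ in probability, and both terms have bounded moments of every order. Thus $a\{t(X,X')\}-a\{t(Z,Z')\}\to0$ in $L^2$, and the degenerate part of (S.4) is negligible.

For the first-order part, put $\varphi(u)=Ea\{t(u,X')\}$. It suffices to show that $m\,\mathrm{var}\,\varphi(X/\|X\|)\to0$. If $X'$ is unperturbed, $\varphi$ is constant. Otherwise, $\varphi(u)$ depends only on the angle $\vartheta(u)$ between $u$ and $\mu$, or between $u$ and the positive eigenspace of $J$.

To compare $\varphi(u)$ and $\varphi(u')$, we may therefore assume that $u$ and $u'$ differ by a planar rotation through $|\vartheta(u)-\vartheta(u')|$. Applying this rotation to $X'$ changes its normal law by at most $C\delta|\vartheta(u)-\vartheta(u')|$ in Hellinger distance, where $\delta=\|\mu\|$ or $\delta=\epsilon$. Writing $\varphi_2(u)=Ea^2\{t(u,X')\}$, we obtain
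$$
|\varphi(u)-\varphi(u')|^2\le C\delta^2|\vartheta(u)-\vartheta(u')|^2\{\varphi_2(u)+\varphi_2(u')\}.
$$
Take $u,u'$ to be independent copies of $X/\|X\|$. Then $\mathrm{var}\,\varphi(u)\le C\delta^2\|\vartheta(u)-\vartheta_0\|_4^2$ for any constant $\vartheta_0$.

For $k=1$, we have $m\delta^2=\tau\sqrt p$ and $\|\vartheta(u)-\pi/2\|_4^2\le C(1+\|\mu\|^2)/p=o(p^{-1/2})$. For $k=2$, $m\delta^2$ is constant and $\vartheta(u)\to\pi/4$ in probability. This proves (S.4).

*Step 2: the shift for $\mathbf e$.* Let $X,X'$ both be perturbed, and put $u=X/\|X\|$. For $k=1$, the noncentral chi-square identity
$$
Eu=\mu\,E\big[\{\chi^2_{p+2}(\|\mu\|^2)\}^{-1/2}\big]
$$
gives $Et(X,X')=\sqrt p\|Eu\|^2\sim\tau/m$.

For $k=2$, symmetry gives $Euu^T=(I+\epsilon'J)/p$, where $\epsilon'=Eu^TJu$. The variable $\beta=Z^TJZ/\|Z\|^2$ is symmetric and tends to zero in probability. Hence
$$
\epsilon'=E\frac{\beta+\epsilon}{1+\epsilon\beta}=\epsilon\,E\frac{1-\beta^2}{1-\epsilon^2\beta^2}\sim\epsilon,\qquad Et^2(X,X')=1+\epsilon'^2 .
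$$
In both cases $mEh_k\{t(X,X')\}\to\tau$, whereas $Eh_k\{t(Z,Z')\}=0$. Summing over the $\binom N2$ pairs gives $c_n(\mathbf e)\to\|\mathbf e\|^2$.

*Step 3: the second moment.* Let $L'$ be the likelihood ratio of the sample $X$ relative to $Q$, and let $\mu',J'$ be independent copies of $\mu,J$. For $k=1$,
$$
E_QL'^2=Ee^{N\mu^T\mu'}\le\exp\{N^2\|\mu\|^4/(2p)\}=e^{\|\mathbf e\|^2}.
$$
For $k=2$, put $x=\epsilon^2$. The Gaussian integral used by Cai and Ma (2013) gives
$$
E_QL'^2=E\det(I-xJJ')^{-N/2}=Ee^{N(xY+Y')/2},
$$
where $Y=\mathrm{tr}(JJ')$ and $Y'=\sum_{j\ge2}x^j\mathrm{tr}\{(JJ')^j\}/j$.

We use two published facts. First, $Y\xrightarrow{d}N(0,2)$; this is Theorem 1 of Meckes and Meckes (2017), applied to $J'$ with the coefficient matrix $J/\sqrt p$. Second, a function $\chi$ on $SO(p)$ with Lipschitz constant $l$ in the Frobenius norm satisfies $Ee^{\chi-E\chi}\le e^{Cl^2/p}$ (Meckes (2019), Chapter 5). For fixed $J$, the Lipschitz constants of $Y$ and $Y'$ are at most $2\sqrt p$ and $Cx^2\sqrt p$. In particular, $Ee^{cY}\to e^{c^2}$ for every fixed $c$.

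To bound $EY'$, recall that the exterior powers are irreducible representations of $O(p)$. Schur's lemma gives
$$
E\det(I-xJJ')=\sum_{j=0}^p(-x)^j\{\mathrm{tr}(\wedge^jJ)\}^2\Big/\binom pj\ \ge1,
$$
because $\mathrm{tr}(\wedge^jJ)=0$ for odd $j$. Since $EY=0$, concentration bounds the left side by $\exp(-EY'+Cx^2)$. Thus $EY'\le Cx^2$, and for each fixed $q>0$,
$$
Ee^{qNY'}\le\exp(CqNx^2+Cq^2N^2x^4)\to1 .
$$
Apply Hölder's inequality, and let the exponent on the factor involving $Y$ decrease to one. This yields $\limsup E_QL'^2\le e^{(Nx/2)^2}=e^{\|\mathbf e\|^2}$.

By Steps 1–3 and Lemma S2, the law of $X$ has drift $\mathbf e$.

*Step 4: composition.* Le Cam's third lemma gives $W_X(\mathbf a)\xrightarrow{d}N(\langle\mathbf a,\mathbf e\rangle,\|\mathbf a\|^2)$. Comparing with (S.4) shows that $c_n(\mathbf a)\to\langle\mathbf a,\mathbf e\rangle$. If $L$ is a likelihood ratio with drift $\mathbf a$, then
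$$
L(Z)=\exp\{W_X(\mathbf a)-\langle\mathbf a,\mathbf e\rangle-\|\mathbf a\|^2/2\}+o_P(1).
$$
The variables $L(Z)$ are uniformly integrable, because they and their weak limit have mean one. Truncating the exponential therefore shows that $E\{L(Z)\mid X\}$ has the same expansion. By mutual contiguity, its remainder is also $o_Q(1)$. The perturbed law has likelihood ratio $L'\,E\{L(Z)\mid X\}$, and the two exponents add to $W(\mathbf a+\mathbf e)-\|\mathbf a+\mathbf e\|^2/2$. ∎

### S4. Proof of part (i) of Theorems 2.1 and 3.1

We may assume that $p$ is even. For odd $p$, use the construction in dimension $p-1$ and append an independent standard normal coordinate to every observation. This changes neither the maximal correlations nor the limit of $\lambda_k$.

Write $h=h_k$. Take $b'>b$, $\gamma>0$, and functions $f_0,f_1$ as in Lemma S3, both even if $k=2$. Construct two laws.

- $P_0$ is $P_{f_0}$ followed by the $(\{1,\ldots,R\},\gamma)$ perturbation.
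- $P_1$ is $P_{f_1}$ followed by independent $(\{r\},b')$ perturbations, for $r=1,\ldots,R$.

Invertible affine maps preserve maximal correlation. Hence, for large $n$, both laws are mixtures of distributions satisfying Conditions 1 and 2. Every component of $P_0$ satisfies the null hypothesis. Under the prior defining $P_1$, for $r\ne s$,
$$
\|\mu_r-\mu_s\|^2=\frac{2b'\sqrt p}m\{1+o_P(1)\}\quad\text{or}\quad \mathrm{tr}\{(\Sigma_r-\Sigma_s)^2\}=\frac{2\sqrt2\,b'p}m\{1+o_P(1)\}.
$$
Thus $\lambda_k\to b'$ in probability, and $\lambda_k\ge b$ with prior probability tending to one.

By Lemmas S3 and S4, the drift of $P_0$ has diagonal entries $\gamma h$ and off-diagonal entries $f_0+\gamma h$. For $P_1$, these entries are $b'h$ and $f_1$. Consequently, the log likelihood ratio of $P_1$ to $P_0$ converges under $P_0$ to $N(-d^2/2,d^2)$, where
$$
d^2=\frac R2(b'-\gamma)^2+\frac{R(R-1)}2E\{(\gamma h-f_1+f_0)^2(\xi)\}. \tag{S.5}
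$$
The Neyman–Pearson lemma gives $\limsup\Psi_{k,n}(b)\le\Phi(d-z_\alpha)$.

The right side of (S.5) is continuous in $b'$, and in $f_0,f_1$ for the Gaussian $L^2$ norm. We may therefore let $b'\downarrow b$. By truncating and renormalizing, we may also use unbounded continuous $f_0,f_1$ of polynomial growth.

If $b\le b_k$, choose
$$
\gamma=b,\qquad f_1=bh_++1-b/b_k,\qquad f_0=b(-h)_++1-b/b_k .
$$
Both functions are nonnegative with mean one, and $d=0$. The constant test shows that $\Psi_{k,n}(b)\ge\alpha$, so $\Psi_{k,n}(b)\to\alpha$.

If $b>b_k$, take $\gamma$ from Definition 1, and set $f_1=\gamma(h-c_+)_+$ and $f_0=\gamma(c_--h)_+$. Then $\gamma h-f_1+f_0=\gamma\psi$ and $b-\gamma=(R-1)\gamma\kappa$. Hence $d=D_k(b)$. ∎

### S5. Proof of Proposition 4.1

Fix $r<s$, omit these superscripts, and put $\ell=\log m$. Each statement about rows below has a counterpart for columns.

*Step 1: the repair.* For $i\ne j$, the variables $y_{ij}$ are uniformly subexponential. Thus $M=\max_{i\ne j}|y_{ij}|=O_P(\ell)$.

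The means cancel in the contrast defining $q_{ij}$. For all but at most $3m$ of the $m^2$ pairs $(i',j')$, its last three entries lie off the diagonal. For $m>6$, it follows that $|q_{ij}/\sigma_{rs}-y_{ij}|\le3M$.

With probability tending to one, the repair therefore changes only diagonal entries. From now on, $y_{ii}$ denotes the value after the repair. It satisfies
$$
\max_i|y_{ii}|\le K\ell^2+3M=O_P(\ell^2).
$$
We use no other property of these entries.

*Step 2: three estimates.* Let $\varphi$ be smooth, with derivatives of polynomial growth and $E\varphi(\xi)=0$. Put
$$
\bar\varphi_i=m^{-1}\sum_{j\ne i}\varphi(y_{ij}),\qquad e_i=m^{-1}\sum_{j\ne i}y_{ij},
$$
and let $e'_j$ be the column counterpart of $e_i$. We claim that
$$
\|\bar\varphi_i\|_2=O(m^{-1/2}+p^{-1/2}),\qquad \big\|\big(\varphi(y_{ij})1_{i\ne j}\big)_{i,j}\big\|_{\rm op}=o_P(m), \tag{S.6}
$$
$$
\sum_i\bar\varphi_ie_i\xrightarrow{P}E\xi\varphi(\xi). \tag{S.7}
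$$

Given $Z_{ri}$, the variables $y_{ij}$, $j\ne i$, are independent $N(0,v_i)$, where $v_i=Z_{ri}^T\Sigma_sZ_{ri}/\sigma_{rs}^2$. For every fixed $q$, we have $\|v_i-1\|_q=O(p^{-1/2})$, and hence $\|E\{\varphi(y_{ij})\mid Z_{ri}\}\|_q=O(p^{-1/2})$. This proves the first bound. By (S.1), the expected sum of the fourth powers of the singular values is $o(m^4)+O(m^3)$, which proves the second.

For (S.7), write the sum as $m^{-2}\sum_i\sum_{j,l\ne i}\varphi(y_{ij})y_{il}$. The terms with $j=l$ converge to $E\xi\varphi(\xi)$. For distinct $i,j,l$, the kernel has conditional mean zero given any one subject. For subject $l$, this follows by changing the signs of $Z_{ri}$ and $Z_{sj}$ together.

Given subjects $(i,j)$, the conditional mean is zero. Given $(i,l)$, it has $L^2$ norm $O(p^{-1/2})$ by the preceding bound. Given $(j,l)$, it equals
$$
E\{\varphi(y_{ij})Z_{ri}\mid Z_{sj}\}^TZ_{sl}/\sigma_{rs},
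$$
which has $L^2$ norm $O(p^{-1/2})$ by Bessel's inequality. The terms with distinct indices therefore have total variance $O(p^{-1}+m^{-1})$. This proves (S.7). The argument also applies when $r=s$.

*Step 3: the scale estimators.* Taking $\varphi(x)=x$ in (S.7) gives $\sum_ie_i^2\to1$ in probability. Since $e_i$ has the law of $\sqrt{m-1}\,y_{12}/m$, we also have $\|e_i\|_4=O(m^{-1/2})$ and $\max_i|e_i|=O_P(\ell/\sqrt m)$. The grand mean of the $y_{ij}$ is $O_P(\ell^2/m)$.

By the two-way sum of squares identity, double centering thus reduces $\sum_{i,j}y_{ij}^2$ by $2m+o_P(m)$. Moreover, $\sum_{i\ne j}(y_{ij}^2-1)=O_P(m+m^{3/2}p^{-1/2})$. Hence
$$
m(\hat\sigma_{rs}^2/\sigma_{rs}^2-1)=m^{-1}\sum_{i,j}(y_{ij}^2-1)+o_P(1). \tag{S.8}
$$
Within a stage, expand the square defining $\hat\sigma^2_{rr}/\sigma_{rr}^2$. The average of the terms with three distinct indices is $o_P(m^{-1})$, by Step 2. The average of those with four is $O_P(m^{-2})$, by degeneracy. Thus
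$$
m(\hat\sigma_{rr}^2/\sigma_{rr}^2-1)=m^{-1}\sum_{i\ne j}\{(y^{rr}_{ij})^2-1\}+o_P(1). \tag{S.9}
$$

*Step 4: removing the estimated centering and scale.* We show that
$$
m^{-1}\sum_{i,j}\{w(\hat y_{ij})-w(y_{ij})\}=o_P(1). \tag{S.10}
$$
By Step 3,
$$
\hat y_{ij}-y_{ij}=\delta y_{ij}-(1+\delta)(e_i+e'_j+\varepsilon_i+\varepsilon'_j),
$$
where $\delta=\sigma_{rs}/\hat\sigma_{rs}-1=O_P\{\ell^4/m+(mp)^{-1/2}\}$ and $\max_i(|\varepsilon_i|+|\varepsilon_i'|)=O_P(\ell^2/m)$.

Admissibility, parity and Gaussian integration by parts give
$$
Ew'(\xi)=Ew''(\xi)=E\xi w'(\xi)=0 .
$$
Apply Taylor's formula, noting that $w''$ and $w'''$ are bounded. The diagonal terms and the third-order remainder contribute $O_P(\ell^Cm^{-1/2})$ to (S.10).

In the first-order term, the contribution of $e_i$ vanishes by (S.7). By (S.6), that of $\varepsilon_i$ is $O_P\{\ell^2(m^{-1/2}+p^{-1/2})\}=o_P(1)$. The remaining contribution is $\delta m^{-1}\sum_{i\ne j}y_{ij}w'(y_{ij})$. For $k=1$, the kernel is odd and hence degenerate, so this is $O_P(|\delta|)$. For $k=2$, (S.6) bounds it by
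$$
O_P\big(\ell^4m^{-1/2}+\ell^4p^{-1/2}+\sqrt m/p\big)=o_P(1).
$$

In the second-order term, we may replace $\hat y_{ij}-y_{ij}$ by $-(e_i+e'_j)$. Indeed, the sum of the squared errors is $o_P(m)$, while $\sum_{i,j}(e_i+e'_j)^2=O_P(m)$. Now apply (S.6) with $\varphi=w''$. Its first bound handles $e_i^2$ and $e_j'^2$, and its second handles $e_ie'_j$. This proves (S.10).

*Step 5: the nondegenerate part of $w$.* For $k=1$, the kernel $w(y_{ij})$, $i\neq j$, is exactly degenerate. For $k=2$, put $\omega(v)=Ew(\sqrt v\xi)$. Then $\omega^{(j)}(v)=2^{-j}Ew^{(2j)}(\sqrt v\xi)$ is bounded for each $j\ge1$, and $\omega(1)=\omega'(1)=0$.

Let $\theta_{rs}=\mathrm{tr}\{(\Sigma_r\Sigma_s)^2\}/\sigma_{rs}^4=O(p^{-1})$. The variable $v_i$ has mean one and variance $2\theta_{rs}$, and its third and fourth central moments are $O(p^{-2})$. Hence
$$
E\omega(v_i)=\tfrac14\theta_{rs}Eg^{(4)}(\xi)+O(p^{-2}),\qquad\|\omega(v_i)\|_2=O(p^{-1}).
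$$
Because $m=o(p^2)$, the Hoeffding decomposition gives
$$
m^{-1}\sum_{i\ne j}w(y_{ij})=m^{-1}\sum_{i\ne j}w(y_{ij})^\circ+\tfrac m4\theta_{rs}Eg^{(4)}(\xi)+o_P(1). \tag{S.11}
$$

The product of four inner products in $\hat\theta$ has mean $\mathrm{tr}(\Sigma_1^4)$. After division by $p^2$, it is bounded in $L^2$. Its conditional means given two variables have the form $(V_i^TV_j)(V_i^T\Sigma_1^2V_j)/p^2$ or $(V_i^T\Sigma_1V_j)^2/p^2$, and both have $L^2$ norm $O(p^{-1})$. The average therefore has variance $O(m^{-1}p^{-2}+m^{-3})$. Together with (S.9), this gives $m(\hat\theta-\theta_{11})=o_P(1)$.

Finally, $\max_r\|\Sigma_r-\Sigma_1\|_F\le C\sqrt{\lambda_2p/m}$. Hence
$$
m|\theta_{rs}-\theta_{11}|\le C\sqrt{\lambda_2m}/p,\qquad|\sigma^2_{rs}/\sigma_{11}^2-1|\le C\sqrt{\lambda_2/m}. \tag{S.12}
$$
The last term of $S_2(g)$ thus cancels the bias in (S.11), up to $o_P(1+\sqrt{\lambda_2})$.

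*Step 6: assembling the terms.* For $k=1$, put $\sigma^2=\mathrm{tr}(\Sigma^2)$. Direct expansion gives
$$
\frac m\sigma(\hat\beta_{rr}+\hat\beta_{ss}-2\hat\beta_{rs})=\frac m\sigma\|\mu_r-\mu_s\|^2+\frac1{m-1}\sum_{i\ne j}(y^{rr}_{ij}+y^{ss}_{ij})-\frac2m\sum_{i,j}y_{ij}^{rs}+O_P(\sqrt{\lambda_1}\,p^{-1/4}).
$$
The remainder is $2m(\mu_r-\mu_s)^T(\bar Z_r-\bar Z_s)/\sigma$.

For $k=2$, use (S.8) and (S.9). The first-order Hoeffding part of the off-diagonal sums in $m(\hat\beta_{rr}+\hat\beta_{ss}-2\hat\beta_{rs})$ is the centered version of
$$
\frac{2(m-1)}m\sum_i\{Z_{ri}^T(\Sigma_r-\Sigma_s)Z_{ri}-Z_{si}^T(\Sigma_r-\Sigma_s)Z_{si}\}.
$$
After division by $\hat d$, it is $O_P(\sqrt{\lambda_2/p})$.

In both problems, the degenerate and diagonal sums involving $h$, divided by $m$, are $O_P(\ell^4)$. They are multiplied by ratios $(\sigma_{rs}/\hat\sigma_{11})^k$, including those with $r=s$. By (S.9) and (S.12), these ratios are $1+O_P\{m^{-1/2}(1+\sqrt{\lambda_k})\}$, so they may be replaced by one.

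Combining these expansions with (S.10), (S.11) and $h+w=g$ gives the stated representation, with
$$
\varpi_n=\left\{\frac{\mathrm{tr}(\Sigma^2)}{\hat\sigma_{11}^2}\right\}^{k/2},\qquad \Delta_n=\binom R2^{-1}\frac1m\sum_{r<s}\sum_ig(y_{ii}^{rs}),\qquad U_n=U(\mathbf a).
$$
Here $a_{rr}=2h/R$ and $a_{rs}=-2g/\{R(R-1)\}$ for $r\ne s$, so $\|\mathbf a\|^2=\nu^2(g)$. Lemma S1 gives the claims about $U_n$. Those about $\varpi_n$ follow from Condition 1, (S.9) and (S.12). ∎

For Remark 2, estimate each $\hat\beta_{rs}$ by averaging only over distinct subjects, and omit the repair and both correction terms. The calculation leading to (S.9) then applies between stages as well. Step 6 gives the same representation with $g=h$ and $\Delta_n=0$. Since $\nu^2(h)=2/(R-1)$, the limiting power is (2.1) when $\rho_n\to0$.

### S6. Proof of parts (ii) and (iii) of Theorems 2.1 and 3.1

For $b\le b_k$, part (ii) follows from part (i). Suppose $b>b_k$, and write $\mathrm{osc}(g)=\sup g-\inf g$. Definition 1 gives
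$$
\kappa=E\psi^2(\xi)+(c_+-c_-)/\gamma .
$$
For $g_*=\psi/\kappa$, it follows that $b-\mathrm{osc}(g_*)=\gamma\kappa\{R-1+Eg_*^2(\xi)\}$. Therefore
$$
\frac{b-\mathrm{osc}(g_*)}{\nu(g_*)}=D_k(b). \tag{S.13}
$$
The function $g_*$ has the parity of $h$, and satisfies $Eg_*(\xi)=0$ and $Eg_*(\xi)h(\xi)=1$. Convolve it with a narrow normal density, recenter, and rescale. This produces admissible functions $g$ whose ratio in (S.13) is arbitrarily close to $D_k(b)$.

Proposition 4.1 holds along every sequence of distributions, so the following bounds are uniform over the two hypotheses. Under the alternative, pass to a subsequence on which $\lambda_k$ converges in $[b,\infty]$. If the limit is infinite, $S_k(g)\to\infty$ in probability. Otherwise, $\varpi_n\to1$ and the remainder is $o_P(1)$.

For part (ii), take $\alpha'<\alpha$ and reject when
$$
S_k(g)>-\inf g+z_{\alpha'}\nu(g).
$$
Since $\Delta_n\ge\inf g$, the size is at most $\alpha'+o(1)$, and hence at most $\alpha$ for large $n$. Since $\Delta_n\le\sup g$, the power is at least
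$$
\Phi\left\{\frac{b-\mathrm{osc}(g)}{\nu(g)}-z_{\alpha'}\right\}-o(1).
$$
Let $\alpha'\uparrow\alpha$ and use (S.13). The resulting lower bound on $\liminf\Psi_{k,n}(b)$ matches part (i).

For part (iii), reject when $S_k(g)>-\inf g+\{b-\mathrm{osc}(g)\}/2$. Every subsequential limit of $U_n$ is centered normal with standard deviation at most $R\nu(g)$. Both error probabilities are therefore at most
$$
\Phi\left\{-\frac{b-\mathrm{osc}(g)}{2R\nu(g)}\right\}+o(1).
$$
For any $\eta'>\eta$, a suitable $g$ makes this smaller than $\eta'$ for large $n$. Multiplying the rejection probability by $\min(1,\alpha/\eta')$ gives a level-$\alpha$ test with power at least $(1-\eta')\min(1,\alpha/\eta')$. Let $\eta'\downarrow\eta$. The limit exceeds $\alpha$, because $\eta<1/2$ and $\alpha<1/2$. ∎
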